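# On the Polynomial-Time Consistency of Linear Classifiers under Class Imbalance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consistent algorithms are known for most performance measures used under class imbalance, but their cost can be exponential in the dimension $d$. We ask whether polynomial time suffices when the optimal classifier is linear. We take the majority class to be Gaussian and impose no model on the minority class. We assume that the score, true negative rate and false discovery rate of the optimal classifier are at least a constant $\gamma$.

For the Matthews correlation coefficient and the geometric mean of precision and recall, we find a halfspace with regret $\epsilon$ in time $\mathrm{poly}(d,1/\epsilon,\log(1/p))/p$, for every minority proportion $p$. The polynomial depends only on $\gamma$, and the result extends to log-concave majority classes when $p\ge\gamma$. For the $F_1$ measure and four standard means of the true positive and true negative rates, no statistical query algorithm solves the same problem with polynomial resources, even at fixed $p$. Since our algorithm has a statistical query version at fixed $p$, the two groups of measures are unconditionally separated in that model.

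## 1. Introduction

When one class is rare, classifiers are judged by measures such as those in Table 1. Menon et al. (2013) began the study of consistency for these measures. They showed that plug-in rules and balanced risk minimization are consistent for the arithmetic mean (AM), and asked about the remaining measures. Later work supplied consistency theorems for many of them (Narasimhan et al., 2014; Koyejo et al., 2014), rates under a margin assumption (Yan et al., 2018), and analyses for vanishing class priors (Aghbalou et al., 2023; Holzmann & Klar, 2024).

To approach the optimal classifier, such methods need a correct model for a real-valued score, or else a function class rich enough to approximate any score. The second option can cost time exponential in the dimension. The synthetic experiments of Menon et al. take the first option. Their use of linear functions rests on two facts: the optimal classifier is linear, and so is the minimizer of the logistic risk. The first fact concerns only a decision boundary, while the second fixes the class probability at every point.

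In this paper we ask whether the first fact is enough for efficient learning. We assume that the majority class is Gaussian and that the optimal classifier for the chosen measure is a nondegenerate halfspace (Assumption L below). The minority class is otherwise arbitrary, and need not have a density or any moments. The answer depends on the measure. For MCC and G-TP/PR we give a polynomial-time algorithm whose cost is nearly linear in the imbalance ratio. For the other five measures we prove a superpolynomial lower bound against statistical query (SQ) algorithms. This covers all six measures for classifiers that Menon et al. list, together with the MCC.

*Table 1.* Cost of reaching regret $\epsilon$ with a Gaussian majority class, under Assumption L with a fixed constant $\gamma$. The lower bounds are for SQ algorithms, at fixed $p$ and for small $\epsilon\ge\exp(-d^{1/4})$.

| Measure | Definition | Cost |
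|---|---|---|
| AM | $(\mathrm{TPR}+\mathrm{TNR})/2$ | $d^{\Omega(\log(1/\epsilon))}$ |
| GM | $\sqrt{\mathrm{TPR}\cdot\mathrm{TNR}}$ | $d^{\Omega(\log(1/\epsilon))}$ |
| HM | $2/(\mathrm{TPR}^{-1}+\mathrm{TNR}^{-1})$ | $d^{\Omega(\log(1/\epsilon))}$ |
| QM | $1-(\mathrm{FPR}^2+\mathrm{FNR}^2)/2$ | $d^{\Omega(\log(1/\epsilon))}$ |
| $F_1$ | $2/(\mathrm{Prec}^{-1}+\mathrm{TPR}^{-1})$ | $d^{\Omega(\log(1/\epsilon))}$ |
| G-TP/PR | $\sqrt{\mathrm{TPR}\cdot\mathrm{Prec}}$ | $\mathrm{poly}(d,1/\epsilon,\log(1/p))/p$ |
| MCC | correlation of prediction and label | $\mathrm{poly}(d,1/\epsilon,\log(1/p))/p$ |

The closest earlier results concern the misclassification error. Halfspaces through the origin can be learned in polynomial time if the marginal is isotropic log-concave and the noise satisfies Tsybakov's condition (Diakonikolas et al., 2021). Under a Gaussian marginal, Diakonikolas et al. (2022) proved two SQ barriers. Without a noise condition the cost is $d^{\Omega(\log(1/\epsilon))}$. Even with bounded noise, a halfspace of small mass $q$ costs $d^{\Omega(\log(1/q))}$. Our setting has no explicit noise condition, a target of mass of order $p$, and a marginal that may be irregular, so both barriers might be expected to apply. For MCC and G-TP/PR neither does.

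Two observations make this possible. First, the level curves of these two measures bend in such a way that optimality itself forces a margin condition. Second, an update computed from a thin strip on the *negative side only* of the current hyperplane makes progress without any regularity of the minority class.

We combine these observations with several known tools:

- searching over costs (Parambath et al., 2014);
- localization to strips (Awasthi et al., 2017; Diakonikolas et al., 2020; Li & Zhang, 2024);
- recentering near the target hyperplane (Diakonikolas et al., 2024);
- polynomial regression and one-sided approximation (Kalai et al., 2008; Kanade & Thaler, 2014);
- list-decodable mean estimation (Charikar et al., 2017).

Our lower bound uses the moment-matching method of Diakonikolas et al. (2017; 2022). Its construction keeps the majority class exactly Gaussian and holds the optimal error rates at prescribed values, well away from chance.

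Section 2 fixes notation and recalls background. Section 3 proves the margin lemma, Section 4 gives the algorithm, and Section 5 gives the lower bounds.

## 2. Preliminaries and Background

### 2.1. Problem Setup and Notation

Examples are drawn iid from a distribution $D$ on $\mathbb R^d\times\{\pm1\}$ with $p=\mathbf P(y=1)\in(0,\frac12]$. Let $P$ and $Q$ be the laws of $x$ given $y=1$ and $y=-1$. We identify a classifier with the measurable set $h$ on which it predicts $1$, and write
$$a=Q(h)=\mathrm{FPR},\qquad b=P(h)=\mathrm{TPR},\qquad u=\frac{\mathbf P(x\in h)}{p}=b+\frac{1-p}{p}\,a .$$
Thus $\mathrm{TNR}=1-a$, $\mathrm{FNR}=1-b$ and $\mathrm{Prec}=b/u$. For a performance measure $M$, define
$$\mathrm{regret}^M_D[h]=\sup_{h'}M_D[h']-M_D[h],$$
where the supremum is over *all* classifiers. The measures G-TP/PR and MCC are the cases $\vartheta=0$ and $\vartheta=1$ of
$$M_D[h]=\frac{b-\vartheta pu}{\sqrt{(1-\vartheta p)\,u\,(1-\vartheta pu)}},\tag{1}$$
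with value $0$ when the denominator vanishes.

The letters $c,C$ denote positive constants that may change from line to line. In Sections 3 and 4 they depend only on $\gamma$. We ignore the rounding of real inputs and count linear programming as polynomial time. The standard normal tail function is $\bar\Phi$.

### 2.2. Geometric and Algorithmic Tools

**Log-Concave Distributions.** All our log-concave distributions have densities. Call $Q$ *whitened* if its mean has norm at most $1$ and its covariance lies between $I/2$ and $2I$. The empirical mean and covariance of $\mathrm{poly}(d)$ examples give an affine map that whitens a log-concave $Q$ with probability $0.99$. A whitened log-concave $Q$ has the following standard properties, with absolute constants (Bobkov, 1999; Lovász & Vempala, 2007).

- **(L1)** Its marginal on any line has density at most $Ce^{-c|s|}$, and its marginal on any plane has density at most $C$.
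- **(L2)** A marginal on a line with distribution function $F$ has density at least $c\min(F,1-F)$.
- **(L3)** $Q(\|x\|>R)\le Ce^{-cR/\sqrt d}$.

**Depth.** Let $\mathrm{depth}(z)=\inf_{\|w\|=1}Q(w\cdot(x-z)\ge0)$. Depth is affine invariant and has convex superlevel sets. Under (L1) it is $C$-Lipschitz. For log-concave $Q$ and any halfspace $h$, Grünbaum's inequality shows that the mean of $Q(\cdot\mid h)$ has depth at least $Q(h)/e$.

**List-Decodable Mean Estimation.** Suppose that $P\ge\beta P'$, where $P'$ is a probability distribution with covariance at most $2I$. The algorithm of Charikar et al. (2017) uses polynomially many draws from $P$ and polynomial time, and returns $O(1/\beta)$ points. With probability $0.99$, one of them is within $O(\sqrt{\ln(2/\beta)/\beta})$ of the mean of $P'$.

**Statistical Queries.** An SQ algorithm (Kearns, 1998) accesses $D$ by submitting functions $\psi(x,y)\in[-1,1]$. It receives $\mathbf E_D\psi$ up to an adversarial error of at most $\tau$, called the tolerance.

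## 3. Margin Lemma

The only link that we assume between the two classes is the following.

**Assumption L.** *The distribution $D$ satisfies Assumption L for the measure $M$, with constant $\gamma\in(0,\frac12]$, if some halfspace $h^*=\{x:w^*\cdot x\ge t^*\}$ with $\|w^*\|=1$ has zero regret, and*
$$M_D[h^*]\ge\gamma,\qquad \mathrm{TNR}[h^*]\ge\gamma,\qquad \mathrm{Prec}[h^*]\le1-\gamma .$$

These inequalities do not restrict $p$. Proposition 9 will show that the last one cannot be dropped.

Part (a) of the next lemma is the familiar threshold form of an optimal classifier. The main point is part (c), a margin condition in the sense of Tsybakov (2004). Menon et al. assume that no mass sits at the threshold, and Yan et al. (2018) assume a quantitative version of this. Here the condition is a consequence of optimality. A qualitative analogue is that the cell boundaries of an optimal quantizer carry no mass (Graf & Luschgy, 2000).

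**Lemma 1 (Margin Lemma).** *Let $M$ be MCC or G-TP/PR, and let $D$ satisfy Assumption L. There are $\beta\in(0,1)$, depending only on $\gamma$, and $\lambda\in[\beta/p,\,3/p]$ such that the signed measure $\nu=P-\lambda Q$ satisfies:*

*(a) $\nu\ge0$ on $h^*$ and $\nu\le0$ outside $h^*$;*

*(b) $\beta\le\lambda Q(h^*)\le1$;*

*(c) $|\nu|(A)\ge\beta\min\{1,\lambda Q(A)\}^2$ for every measurable set $A$;*

*(d) if $\nu(h^*)-\nu(h)\le\Delta<\beta$, then the values of $u$ and $b$ at $h$ and at $h^*$ differ by at most $C\sqrt\Delta$.*

*Proof.* Let $M^*,u^*,b^*$ be the values at $h^*$. Since $b^*\le\min(1,u^*)$, the numerator of (1) at $h^*$ is at most $b^*(1-\vartheta p)$ and also at most $b^*(1-\vartheta pu^*)$. Multiplying these bounds gives $M^{*2}\le b^{*2}/u^*$. Also $1-pu^*\ge(1-p)\mathrm{TNR}[h^*]$. Hence
$$\gamma^2\le u^*\le\gamma^{-2},\qquad \mathrm{Prec}[h^*]\ge\gamma^2,\qquad pu^*\le1-\gamma/2.\tag{2}$$

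By optimality, every classifier satisfies $b\le\varphi(u)$, with equality at $h^*$, where
$$\varphi(u)=\vartheta pu+M^*\sqrt{(1-\vartheta p)\,u\,(1-\vartheta pu)} .$$
Let $c_*=\varphi'(u^*)$. Differentiation gives
$$c_*=\frac12\Big(\frac{b^*}{u^*}+\vartheta\,\frac{p(1-b^*)}{1-pu^*}\Big),\qquad -\varphi''(u)=\frac{M^*\sqrt{1-\vartheta p}}{4\,(u(1-\vartheta pu))^{3/2}} .$$
When $\vartheta=1$ we have $b^*\ge pu^*$, so the second term in the bracket is at most $p$. Thus $\gamma^2/2\le c_*\le3/4$. Moreover $\varphi$ is concave, and $-\varphi''\ge\gamma^4/16$ for $u\le2\gamma^{-2}$.

Put $\lambda=c_*(1-p)/(p(1-c_*))$. This lies in $[\gamma^2/(4p),\,3/p]$ and satisfies $b-c_*u=(1-c_*)\nu(h)$. Therefore, for every classifier $h$,
$$(1-c_*)\big(\nu(h^*)-\nu(h)\big)\ge\varphi(u^*)+c_*(u-u^*)-\varphi(u)\ge\frac{\gamma^4}{32}\min\{1,|u-u^*|\}^2.\tag{3}$$
So $h^*$ maximizes $\nu$, which is (a). Part (d) follows from (3) and the identity $b=c_*u+(1-c_*)\nu(h)$.

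For (b), part (a) gives $\lambda Q(h^*)\le P(h^*)\le1$. In the other direction,
$$\lambda Q(h^*)=\frac{c_*(u^*-b^*)}{1-c_*}\ge c_*\gamma u^*\ge\gamma^5/2.$$

For (c), one of $A\cap h^*$ and $A\setminus h^*$ has $Q$-mass at least $Q(A)/2$. Reverse the prediction of $h^*$ on that set. This changes $u$ by at least $Q(A)/(4p)\ge\lambda Q(A)/12$, and lowers $\nu$ by at most $|\nu|(A)$. Now apply (3). The choice $\beta=\gamma^5/4608$ works for all parts. □

## 4. Polynomial-Time Consistency for MCC and G-TP/PR

By Lemma 1, it suffices to guess $\lambda$ and nearly maximize $\nu$. The difficulty for local search is that the hyperplane can drift into a region with no data. We prevent this by first finding an *anchor*: a deep point just on the negative side of the optimal hyperplane. We then rotate a hyperplane about the anchor; see Algorithm 1.

**Theorem 2 (Polynomial-time consistency).** *For every $\gamma$ there are constants $C,k$ such that the following holds. Let $M$ be MCC or G-TP/PR, and let $D$ satisfy Assumption L with constant $\gamma$. Suppose that $Q$ is Gaussian, or that $Q$ is log-concave and $p\ge\gamma$. For $\epsilon,\delta\in(0,\frac12]$, with probability at least $1-\delta$, Algorithm 1 returns a halfspace $h$ with*
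$$\mathrm{regret}^M_D[h]\le\epsilon,$$
*using at most*
$$\frac{C\,d^{k}}{p}\Big(\frac{\ln(1/p)\,\ln(1/\delta)}{\epsilon}\Big)^{C_0}$$
*examples and operations. The exponent $C_0$ is absolute.*

*If $p\ge\gamma$ and $Q$ is whitened, the same regret is attained by an SQ algorithm, whose output need not be a halfspace. Its number of queries and inverse tolerance obey the same bound.*

In particular, the number of minority examples grows only polylogarithmically with the imbalance. The algorithm is given neither $p$ nor the mean and covariance of $Q$.

The hypotheses are affine invariant, so we analyze the algorithm with $Q$ whitened. Let $K\ge1$ be the constant of Lemma 4 below, and set
$$\epsilon'=c\epsilon^2,\qquad R=C_1\sqrt d\,\ln\frac{2d}{p\epsilon},\qquad \theta=\frac{\epsilon'}{17KR^3},\qquad \sigma=\frac{\beta\theta^2}{512K^3},$$
$$\rho=\frac{\sigma^4}{3R},\qquad \xi=\frac{\sigma^4}{6R^2},\qquad N=\Big\lceil\frac{Cd}{\epsilon'}\ln\frac1{\epsilon'}\Big\rceil .$$
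An estimate of $p$ within a factor of $2$ is enough to choose $R$. Let $B=\{\|x\|\le R\}$.

Both $1/\sigma$ and $N$ are polynomial in $R/\epsilon$. By (L3), a large enough $C_1=C_1(\gamma)$ therefore ensures
$$\lambda Q(B^c)\le\min\Big\{\frac{\sigma}{4K},\frac1{100N}\Big\}.\tag{4}$$
Increasing $C_1$ also makes $\xi$ and $Q(B^c)$ smaller than any prescribed constant. For a point $z$ and a unit vector $w$, define the one-sided strip
$$T(z,w)=\{x:-\sigma\le w\cdot(x-z)\le0\}.$$

---

**Algorithm 1** Anchored One-Sided Ascent

1. **Input:** $\gamma,\epsilon,\delta$, and examples from $D$. Every estimate uses fresh examples.
2. Compute an estimate $\widehat p$ of $p$ within a factor of $2$. Repeat steps 3–6 $O(\ln(2/\delta))$ times.
3. Whiten the majority class.
4. For each power $\tilde\lambda$ of $1+\xi$ in $[\beta/(2\widehat p),\,12/\widehat p]$, compute the segments of Lemma 3. On each segment, place a grid of spacing at most $\sigma$ that includes the endpoints.
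5. For each $\tilde\lambda$, each of its grid points $z$, and each start $w=\pm(1,0,\dots,0)$, repeat the following $\lceil4/\rho^2\rceil$ times:
   - estimate $\int_{T(z,w)\cap B}(x-z)\,d(P-\tilde\lambda Q)$, and let $\widehat G$ be its projection on $w^\perp$;
   - if $\widehat G\ne0$, set $w\leftarrow(w+\rho\,\widehat G/\|\widehat G\|)/\sqrt{1+\rho^2}$.
6. For each pair $(z,w)$ visited, draw $N$ minority examples. Look for $w'$ with $\|w'-w\|_\infty\le2\theta$ and $w'\cdot(x-z)\ge0$ for all drawn $x\notin B$. If this linear program is feasible, add $\{x:w'\cdot(x-z)\ge-8\theta R^2\}$ to a list of candidates.
7. **Output:** the best candidate on a validation sample, as specified in the proof of Theorem 2.

---

One of the values tried in step 4 satisfies $|\tilde\lambda/\lambda-1|\le\xi$, and we fix it from now on. The proof rests on four lemmas. The first supplies the anchor.

**Lemma 3.** *There are constants $\beta',k$, depending only on $\gamma$, and a procedure that returns at most $C$ segments in $B$ with the following property. With probability $0.99$, one of the segments has exactly one endpoint in $h^*$, and all its points $z\notin h^*$ satisfy $\lambda\,\mathrm{depth}(z)\ge\beta'$. The procedure costs at most $Cd^k/\epsilon+C\,\mathrm{poly}(R)/p$.*

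*Proof.* Let $\lambda_0\ge3/\gamma$ be a large constant, fixed in Case 2. We run the procedure of Case 1 when $\tilde\lambda\le2\lambda_0$, and that of Case 2 when $\tilde\lambda\ge\lambda_0/2$.

*Case 1: $\lambda\le\lambda_0$.* Here $p\ge c$, and both $h^*$ and its complement have $Q$-mass at least $c$. By (L1), $|t^*|\le C$, and $s=w^*\cdot x-t^*$ has density at most $Ce^{-c|s|}$ under $Q$.

Fix a small constant $\epsilon_0$. We claim that there is a polynomial $g$, depending only on $\gamma$ and $\epsilon_0$, with
$$g(s)\ge\mathbf 1(s\ge0)\ \text{ for all }s,\qquad \mathbf E_Q\big[g(s)-\mathbf 1(s\ge0)\big]\le\epsilon_0 .$$
Every function of the form $(1+s\,r(s)^2)^2$ satisfies the first condition. For $r_0(s)=|s|^{-1/2}\mathbf 1(s\le-s_0)$ with $s_0>0$, this function equals $\mathbf 1(s>-s_0)$. Polynomials are dense in $L^4((1+s^2)e^{-c|s|}ds)$, since this measure has exponential tails. Taking $s_0$ small, and then a polynomial $r$ close to $r_0$ in this space, proves the claim.

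Consider the weighted hinge risk
$$J(\pi)=\int_B(1-\pi)_+\,dP+\lambda\int_B\pi_+\,dQ$$
over polynomials $\pi$ on $\mathbb R^d$ of degree at most $\deg g$. Restrict the coefficient vector to a ball of constant radius, large enough to contain $\pi^*(x)=g(w^*\cdot x-t^*)$. Then
$$J(\pi^*)\le P(B\setminus h^*)+\lambda Q(B\cap h^*)+\lambda\epsilon_0=P(B)-\nu(B\cap h^*)+\lambda\epsilon_0 .$$

The problem is convex, with subgradients of norm $R^{O(\deg g)}$. Run projected stochastic subgradient descent with $\tilde\lambda$ in place of $\lambda$. For $\xi\le\epsilon_0$, it finds $\pi$ with $J(\pi)\le J(\pi^*)+C\epsilon_0$ with probability $0.999$, where $C$ does not depend on $\epsilon_0$. Its cost is $R^{O(\deg g)}=O(d^k/\epsilon)$.

Let $f$ be $\pi$ clipped to $[0,1]$. Since $1-(1-\pi)_+\le f\le\pi_+$, we have $\int_Bf\,d\nu\ge P(B)-J(\pi)$. By Lemma 1(a),
$$\int_B|\mathbf 1_{h^*}-f|\,d|\nu|=\nu(B\cap h^*)-\int_Bf\,d\nu\le C\epsilon_0 .$$
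Let $F=\{x\in B:\pi(x)\ge\frac12\}$. Lemma 1(c) and the bound $Q(B^c)\le\epsilon_0$ now give $Q(F\triangle h^*)\le C\sqrt{\epsilon_0}$.

Estimate the means of $Q$ conditioned on $F$ and on $B\setminus F$ to accuracy $\epsilon_0$, and return the segment joining the estimates. By Cauchy–Schwarz, its endpoints are within $C\epsilon_0^{1/4}$ of the means of $Q$ conditioned on $h^*$ and on its complement. Those two means have depth at least $c$. By the density bound in (L1), they are also at distance at least $c$ from the optimal hyperplane. For small $\epsilon_0$, the endpoints therefore lie on opposite sides and have depth at least $c/2$. The whole segment then has depth at least $c/2$, and $\lambda\ge\beta$ completes this case.

*Case 2: $\lambda>\lambda_0$.* Then $p\le3/\lambda<\gamma$, so $Q$ is Gaussian. By Lemma 1(a,b),
$$P\ge\beta\,Q(\cdot\mid h^*).$$
Conditioning a Gaussian on a halfspace does not increase its covariance. List-decodable mean estimation therefore returns at most $C$ points, one of which, $\widehat\mu$, is within a constant of the mean of $Q(\cdot\mid h^*)$. For each listed point $\mu$, return the segment from $0$ to $2\mu$ if it lies in $B$.

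For the analysis, pass to coordinates in which $Q$ is exactly standard. Distances change by a factor of at most $\sqrt2$, and the origin moves to a point $o$ with $\|o\|\le2$. Write $h^*=\{v\cdot x\ge t\}$ with $\|v\|=1$. Since $\beta\le\lambda\bar\Phi(t)\le1$, the threshold $t$ is large when $\lambda_0$ is large, and $t\le\sqrt{2\ln(\lambda/\beta)}$.

The conditional mean is within $1$ of $tv$. So $\|\widehat\mu-tv\|\le r$, where $r$ depends only on $\beta$. Choose $\lambda_0$ so that $t\ge2r+2$.

The segment runs from $o\notin h^*$ to $2\widehat\mu-o\in h^*$, and it lies in $B$ when $C_1$ is large. Each of its points $z\notin h^*$ has $|v\cdot z|\le t$, and has a component orthogonal to $v$ of norm at most $2r+2$. Since $\bar\Phi(s)$ is comparable to $e^{-s^2/2}/s$ for $s\ge1$,
$$\mathrm{depth}(z)=\bar\Phi(\|z\|)\ge\bar\Phi\big(\sqrt{t^2+(2r+2)^2}\big)\ge c\,\bar\Phi(t)\ge c\beta/\lambda .\qquad\square$$

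Walk along the good segment toward $h^*$, and let $z$ be the last grid point outside $h^*$. This is the anchor. It satisfies
$$z\in B,\qquad\lambda\,\mathrm{depth}(z)\ge\beta',\qquad-\sigma\le w^*\cdot z-t^*<0.\tag{5}$$

**Lemma 4.** *There is $K\ge1$, depending only on $\gamma$, such that the following hold. Let $z$ satisfy (5), let $w,v$ be orthonormal, and let $T=T(z,w)$ have any width $\sigma\le1$. Then:*

*(a) $\lambda Q(T)\ge\sigma/K$;*

*(b) $Q(T\cap\{|v\cdot(x-z)|\le\zeta\})\le K\zeta\,Q(T)$ for all $\zeta>0$;*

*(c) $\lambda Q(-\zeta\le w^*\cdot x-t^*<0)\le KR\zeta$ for $0<\zeta\le1/R$.*

*Proof.* Either $Q(T)\ge\mathrm{depth}(z)/2$, or both tails of $w\cdot x$ are at least $\mathrm{depth}(z)/2$ throughout the strip. In both cases $Q(T)\ge c\sigma\,\mathrm{depth}(z)$, using (L2) in the second. This proves (a).

If $\lambda\le\lambda_0$, then (b) and (c) follow from (L1) and (a). Otherwise $Q$ is Gaussian. Given $w\cdot x$, the variable $v\cdot x$ is then Gaussian with variance at least $\frac12$, which gives (b). For (c), use the coordinates of Case 2, where $1\le t\le R$. The slab has width at most $\sqrt2\zeta$, and the normal density on it is at most $Ce^{-t^2/2}\le Ct\,\bar\Phi(t)\le CR/\lambda$. □

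The next lemma is where the one-sided strip is needed. In the only region where an update can point the wrong way, minority mass can only help.

**Lemma 5.** *Let $z$ satisfy (5), and start step 5 from a vector $w$ with $w\cdot w^*\ge0$. With $C\,\mathrm{poly}(R/\epsilon)/p$ examples, with probability $0.99$ some iterate satisfies $\|w-w^*\|\le2\theta$.*

*Proof.* Write $w^*=w\cos\alpha+v\sin\alpha$, where $v$ is a unit vector orthogonal to $w$ and $\alpha\in[0,\pi/2]$. If $\sin\alpha<\theta$, then $\|w-w^*\|\le2\theta$. So suppose that $\sin\alpha\ge\theta$.

Put $T=T(z,w)$, $m=\lambda Q(T)$ and $U=v\cdot(x-z)$. By (5), every $x\in T$ satisfies
$$U\sin\alpha-2\sigma\ \le\ w^*\cdot x-t^*\ <\ U\sin\alpha .$$
Points of $T$ with $U\le0$ thus lie outside $h^*$, and points with $U\ge2\sigma/\theta$ lie in $h^*$. On both regions $U\,d\nu=|U|\,d|\nu|$. On the remaining region $U$ is positive, so $U\,d\nu\ge-\lambda U\,dQ$ whatever $P$ may be.

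Let $A=T\cap B\cap\{|U|>1/(4K)\}$, and note that $2\sigma/\theta\le1/(4K)$. By Lemma 4(b),
$$\int_{T\cap B}U\,d\nu\ \ge\ \frac{|\nu|(A)}{4K}-\frac{4K\sigma^2m}{\theta^2}.\tag{6}$$

Lemma 4(a,b) and (4) give $\lambda Q(A)\ge m/2$. If $m\le4$, Lemma 1(c) gives $|\nu|(A)\ge\beta m^2/16$. If $m>4$, then $|\nu|(A)\ge m/2-1\ge m/4$. Since $\min(1,m)\ge\sigma/K$, in both cases
$$|\nu|(A)\ge\frac{\beta m\sigma}{16K}.$$
By the choice of $\sigma$, the right side of (6) is then at least $\beta m\sigma/(128K^2)$. As $m\ge(1+m)\sigma/(2K)$, this is at least $\sigma^3(1+m)$.

Let $G$ be the projection of $\int_{T\cap B}(x-z)\,d\nu$ on $w^\perp$. Then
$$w^*\cdot G\ge\theta\sigma^3(1+m)\ge2\sigma^4(1+m),\qquad\|G\|\le2R(1+m).$$

We next bound the estimation error. Let $|\psi|\le1$ vanish outside $T$. By Bernstein's inequality and the bound $\lambda\le3/p$, a sample of size $C\ln(2/\delta')/(p\xi^2)$ estimates $\int\psi\,d\nu$ to within $3\xi(1+m)$ with probability $1-\delta'$. This includes the error, at most $\xi m$, from using $\tilde\lambda$.

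Apply this to the coordinates of $(x-z)\mathbf 1_{T\cap B}/(2R)$, with a union bound over coordinates and iterations. We obtain $\|\widehat G-G\|\le\sigma^4(1+m)$, and hence $w^*\cdot\widehat G/\|\widehat G\|\ge\rho$.

The next iterate therefore has inner product with $w^*$ at least
$$\frac{\cos\alpha+\rho^2}{\sqrt{1+\rho^2}}>\cos\alpha+\frac{\rho^2}{4}.$$
So the inner product stays nonnegative, and fewer than $4/\rho^2$ such steps are possible. □

Closeness in angle is not yet enough, because minority mass may lie on the optimal hyperplane or very far from the origin. Step 6 handles both possibilities.

**Lemma 6.** *If $z$ satisfies (5) and $\|w-w^*\|\le2\theta$, then with probability $0.98$ step 6 produces a halfspace $h$ with $\nu(h^*)-\nu(h)\le3\epsilon'$.*

*Proof.* Outside $h^*$ we have $P\le\lambda Q$. By (4), with probability $0.99$ every drawn point outside $B$ lies in $h^*$. In that event $w^*$ is feasible for the linear program.

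The sets $\{x\notin B:w'\cdot(x-z)<0\}$ form a class of VC dimension at most $d$. By the $\epsilon$-net theorem (Blumer et al., 1989), with probability $0.99$ every such set that misses the sample has $P$-mass at most $\epsilon'$.

Any solution satisfies $\|w'-w^*\|\le4\theta\sqrt d\le4\theta R$, so $|(w'-w^*)\cdot(x-z)|\le8\theta R^2$ on $B$. Consequently $h\supseteq h^*\cap B$, and $P(h^*\setminus h)\le\epsilon'$. Also
$$h\cap B\subseteq\{w^*\cdot x-t^*\ge-17\theta R^2\}.$$
Lemma 4(c) and (4) give $\lambda Q(h\setminus h^*)\le2\epsilon'$. Finally, $\nu(h^*)-\nu(h)\le P(h^*\setminus h)+\lambda Q(h\setminus h^*)$. □

*Proof of Theorem 2.* Sampling until $O(\ln(2/\delta))$ positives appear gives $\widehat p$ with probability $1-\delta/3$. By Lemmas 3, 5 and 6, each round of steps 3–6 lists a halfspace with $\nu(h^*)-\nu(h)\le3\epsilon'$ with probability at least $0.9$. So some round does with probability $1-\delta/3$. By Lemma 1(d), the pair $(u,b)$ of this halfspace is within $C\sqrt{\epsilon'}$ of $(u^*,b^*)$.

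For validation, estimate $p$ to within $c\epsilon p$. For every candidate, estimate $b$ to within $c\epsilon$ and $u$ to within $c\epsilon(1+u)$. By Bernstein's inequality, $C\ln(2\ell/\delta)/(p\epsilon^2)$ examples suffice for $\ell$ candidates, with probability $1-\delta/3$. Discard the candidates whose estimates fall outside
$$\{(p,u,b):\ 0\le p\le3/4,\ \ \gamma^2/2\le u\le2\gamma^{-2},\ \ pu\le1-\gamma/4,\ \ 0\le b\le1\}.$$
Among the rest, return one whose estimates maximize (1).

By (2), the good candidate is not discarded. The function (1) has gradient at most $C$ on a neighborhood of this compact set. The regret is therefore at most $\epsilon$ when the constants $c$ are small enough.

Each round visits $C\,\mathrm{poly}(R/\epsilon)$ pairs $(z,w)$, at a cost of $C\,\mathrm{poly}(R/\epsilon)/p$ each. These polynomials have absolute degree. Together with Lemma 3, this gives the stated bound.

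For the SQ version, $p\ge\gamma$ implies $\lambda\le\lambda_0$, so only Case 1 of Lemma 3 is needed, and no whitening is required. The subgradients, conditional means, strip integrals and validation estimates are all computed from expectations of polynomially bounded functions. Each is needed only to inverse polynomial accuracy. In step 6, skip the linear program, take $w'=w$, and list $h\cup B^c$. This set contains $h^*$, and the bound on its excess $Q$-mass in Lemma 6 is unchanged. □

## 5. Hardness of Consistency for AM, GM, HM, QM and $F_1$

The remaining measures allow a region of constant mass to sit exactly at the optimal threshold. We use such a region to hide the orientation of the optimal hyperplane.

Fix $p$ and regard $M$ as a function of $(a,b)=(\mathrm{FPR},\mathrm{TPR})$. Say that $M$ is *supported* at $(a^*,b^*)\in(0,1)^2$ if there are $\lambda,\kappa>0$ such that
$$\frac{1-b^*}{1-a^*}<\lambda<\frac{b^*}{a^*}$$
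and
$$M(a,b)\le M(a^*,b^*)-\kappa\Delta\quad\text{whenever}\quad\Delta=(b^*-\lambda a^*)-(b-\lambda a)\ge0.\tag{7}$$

The measures AM, GM, HM and QM are concave and symmetric in TPR and TNR. They are therefore supported, with $\lambda=1$, at every point with $b^*=1-a^*\in(\frac12,1)$.

The measure $F_1$ is supported at every interior point whose value $f$ exceeds that of both constant classifiers. Indeed, with $\lambda=f(1-p)/(p(2-f))$,
$$F_1(a,b)-f=-\frac{p(2-f)\,\Delta}{p+pb+(1-p)a}.$$
This gives (7), and the bounds on $\lambda$ follow by evaluating the identity at $(0,0)$ and $(1,1)$.

**Theorem 7 (SQ lower bound).** *Fix $p$, and let $M$ be supported at $(a^*,b^*)$. Consider the distributions with prior $p$ and $Q=N(0,I_d)$ for which some halfspace with rates $(a^*,b^*)$ has zero regret. There is $c>0$ such that the following holds for all large $d$ and all $\epsilon\in[\exp(-d^{1/4}),\,c]$. Any SQ algorithm that attains regret at most $\epsilon$ with probability $2/3$ on all these distributions makes at least $\exp(c\sqrt d)$ queries, or uses a tolerance of at most $d^{-c\ln(1/\epsilon)}$. The algorithm may output an arbitrary classifier.*

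Since $p,a^*,b^*$ are fixed, for the five measures above these distributions satisfy Assumption L with a fixed $\gamma$. At $\epsilon=1/d$ the cost is $d^{\Omega(\log d)}$, whereas Theorem 2 gives a polynomial cost for MCC and G-TP/PR.

The proof uses a moment-matching lemma. Write $L=5\sqrt k$.

**Lemma 8.** *Let $k\ge1$, and let $A\subseteq\mathbb R\setminus[-L,L]$ be measurable. There is a function $\chi_A$ that equals $\mathbf 1_A$ outside $[-L,L]$, satisfies $|\chi_A|\le e^{-k}$ on $[-L,L]$, and is orthogonal under $N(0,1)$ to all polynomials of degree at most $k$.*

*Proof.* Let $s\sim N(0,1)$, so that $\mathbf P(|s|>L)^{1/2}\le\sqrt2e^{-25k/4}$. A polynomial $g$ of degree at most $k$ satisfies $\|g\|_4^2\le3^k\|g\|_2^2$ by Gaussian hypercontractivity. Cauchy–Schwarz then gives $\mathbf E[g^2\mathbf 1(|s|\le L)]\ge\|g\|_2^2/2$.

Hence there is a polynomial $\pi$ of degree at most $k$ with $\mathbf E[\pi g\,\mathbf 1(|s|\le L)]=\mathbf E[g\mathbf 1_A]$ for all such $g$. Taking $g=\pi$ gives $\|\pi\|_2\le3e^{-25k/4}$.

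For the orthonormal Hermite polynomials $H_j$, Mehler's formula gives $\sum_j4^{-j}H_j(s)^2=(4/\sqrt{15})e^{s^2/5}$. So for $|s|\le L$,
$$|\pi(s)|\le\|\pi\|_2\Big(\sum_{j\le k}H_j(s)^2\Big)^{1/2}\le4\cdot2^ke^{-15k/4}\le e^{-k}.$$
Take $\chi_A=\mathbf 1_A-\pi\,\mathbf 1_{[-L,L]}$. □

*Proof of Theorem 7.* Constants may now depend on $M,p,a^*,b^*$. Let $k=\lfloor\ln(1/\epsilon)/60\rfloor$, which is large when $c$ is small. Put
$$\chi=\chi_{[2L,\infty)},\qquad\phi=1-\chi_{\{|s|>L\}}.$$
Then $\phi$ vanishes outside $[-L,L]$, is within $e^{-k}$ of $1$ on that interval, and has mean $1$.

*The distributions.* Write $x=(x_1,x')$. For a unit vector $v\in\mathbb R^{d-1}$, put $s=v\cdot x'$. Fix a small constant $\omega>0$, and let
$$h_v=\{x:\ x_1+\omega s/L\ge t\},$$
where $t$ is chosen so that $Q(h_v)=a^*$. This $t$ does not depend on $v$, and $\bar\Phi(t)\to a^*$ as $k\to\infty$. Let $I=(t-2\omega,\,t-\omega)$ and
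$$m=Q(x_1\in I)\,\bar\Phi(2L)\ge ce^{-51k}.$$
For large $k$, define $\alpha_+,\alpha_->0$ by
$$\alpha_+\,Q(x_1>t+\omega)=b^*-\lambda a^*-m,$$
$$\alpha_-\,Q(x_1<t-\omega)=\lambda(1-a^*)-(1-b^*)-m .$$
Let $P_v$ have density $r_v$ with respect to $Q$, where
$$r_v(x)=\lambda+\big[\alpha_+\mathbf 1(x_1>t+\omega)-\alpha_-\mathbf 1(x_1<t-\omega)\big]\phi(s)+\mathbf 1(x_1\in I)\,\chi(s).$$

As $\omega\to0$ and $k\to\infty$, the coefficient $\alpha_-$ tends to $\lambda-(1-b^*)/(1-a^*)\in(0,\lambda)$. So for small $\omega$ and large $k$ we have $r_v\ge0$, and:

- $r_v>\lambda$ on $\{x_1>t+\omega,\ |s|\le L\}$ and on $\{x_1\in I,\ s\ge2L\}$, both of which lie in $h_v$;
- $r_v<\lambda$ on $\{x_1<t-\omega,\ |s|\le L\}$, which lies outside $h_v$;
- $r_v=\lambda$ everywhere else.

Integrating, and using $\mathbf E\phi=1$ and $\mathbf E\chi=0$, gives $P_v(h_v)=b^*$ and $P_v(h_v^c)=1-b^*$. Thus $P_v$ is a probability distribution and $h_v$ maximizes $P_v-\lambda Q$. By (7), $h_v$ has zero regret.

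*Indistinguishability.* Define $r_0$ and $P_0$ by replacing $\phi$ with $1$ and $\chi$ with $0$. The difference $g_v=r_v-r_0$ is bounded by $C$. For each $x_1$, it is a function of $s$ orthogonal to all polynomials of degree at most $k$. Expanding in Hermite polynomials gives, in $L^2(Q)$,
$$|\langle g_v,g_{v'}\rangle|\le C^2|v\cdot v'|^{k}.$$

A random choice yields a set $V$ of $\exp(\Omega(\sqrt d))$ unit vectors whose pairwise inner products are at most $d^{-1/4}$ in absolute value. Put $\tau=2Cd^{-k/8}$.

We use the standard counting argument (see Feldman et al., 2017). Suppose that $|\psi|\le1$ and that $|\langle\psi,g_v\rangle|>\tau$ for $n$ vectors $v\in V$. With suitable signs,
$$n^2\tau^2\le\Big\|\sum\pm g_v\Big\|^2\le C^2n+C^2n^2d^{-k/4}.$$
Hence $n\le d^{k/4}=\exp(o(\sqrt d))$.

Now take an algorithm with tolerance at least $\tau$ and fewer than $\exp(c\sqrt d)$ queries, and fix its random choices. Answer its queries according to the distribution with minority law $P_0$, and let $h$ be its output. Apply the counting bound to each query $\psi(\cdot,1)$ and to $\mathbf 1_h$. For all but a vanishing fraction of $v\in V$, every answer is also valid for $P_v$, and $|P_v(h)-P_0(h)|\le\tau$. For these $v$,
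$$P_v(h)-\lambda Q(h)\le\alpha_+Q(x_1>t+\omega)+\tau=b^*-\lambda a^*-m+\tau .$$
For large $d$ we have $\tau\le m/2$. By (7), the regret is then at least $\kappa m/2\ge c'\epsilon^{51/60}>\epsilon$. Averaging over $v$ and the random choices contradicts success with probability $2/3$. Since $\tau\le d^{-c\ln(1/\epsilon)}$ for small $c$, the theorem follows. □

The exact ties $r_v=\lambda$ are not essential. Mix $P_v$ with an arbitrarily small amount of $b^*Q(\cdot\mid h_v)+(1-b^*)Q(\cdot\mid h_v^c)$. This removes the ties and preserves the rates of $h_v$, while changing all queries by an arbitrarily small amount. In particular, the lower bound for AM also holds under the continuity assumption of Menon et al.

The same method explains the bound on precision in Assumption L.

**Proposition 9.** *Let $M$ be the MCC and $p=\frac12$. The conclusion of Theorem 7 holds for the distributions with $Q=N(0,I_d)$ for which some halfspace with MCC and TNR at least $\frac12$ has zero regret.*

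*Proof.* Keep $k,\chi,V$ as above. For $v\in V$, let $\tilde v$ be the unit vector along $(d^{-1/4},v)$, and put $h_v=\{\tilde v\cdot x\ge2L\}$. The point $x^\circ=(4Ld^{1/4},0)$ lies in every $h_v$. Let $P_v$ be the sum of an atom of mass $\frac12$ at $x^\circ$ and the measure $\frac12(1+4\chi(\tilde v\cdot x))\,dQ$.

With $m=\bar\Phi(2L)$, the halfspace $h_v$ has rates $(m,\frac12+\frac52m)$. Apart from the atom, the likelihood ratio is $\frac52$ on $h_v$ and at most $\frac12+2e^{-k}$ outside it. The rates of every classifier therefore lie in the polygon with vertices
$$(0,0),\quad(0,\tfrac12),\quad(m,\tfrac12+\tfrac52m),\quad(1-o(1),1),\quad(1,1),\quad(1,0),$$
where $o(1)$ refers to $k\to\infty$.

Sublevel sets of the MCC at positive levels are convex, by the concavity of $\varphi$ in Lemma 1. So it suffices to compare vertices. At $(0,\frac12)$ the MCC equals $1/\sqrt3$, and its gradient is a positive multiple of $(-2,1)$. Hence, for large $k$, the halfspace $h_v$ is optimal and has value at least $1/\sqrt3+cm$.

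Define $P_0$ by replacing $\chi$ with $0$. The vectors $\tilde v$ have pairwise inner products at most $2d^{-1/4}$ in absolute value, so the preceding argument applies with $\tau=C\,2^{k/2}d^{-k/8}$. For most $v$, the output satisfies $b\le\frac12+\frac a2+\tau$. Comparing vertices again bounds its MCC by $1/\sqrt3+C\tau$. Its regret therefore exceeds $\epsilon$. □

## 6. Conclusion

We have studied consistency with a Gaussian majority class when the optimal classifier is a nondegenerate halfspace. For MCC and G-TP/PR, this is enough for polynomial-time learning at any level of imbalance, with no further assumption on the minority class. For AM, GM, HM, QM and $F_1$, it is not enough for any SQ algorithm. The difference comes from the shape of the level curves: the first two measures force a margin condition at their own optimum, and the others do not.

Our exponents have not been optimized, and the lower bounds apply only to SQ algorithms. It remains open whether Theorem 2 extends to every log-concave majority class with an exponent that does not depend on $p$.
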